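\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cl}[1]{^{\langle #1\rangle}}

\title{Two-Database Private Federated Submodel Learning: \\ A Short Achievability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
We consider private federated submodel learning (FSL) in the model of Wang and Ulukus. There, $C$ clients update $K$ submodels, each of $L$ symbols of $\F_q$, kept at two databases that share randomness but cannot communicate. All parties follow the protocol and no two collude. A database may learn only the union $\Gamma$ of the clients' index sets and the sum of their updates. The main theorem of Wang and Ulukus states that a round costs $\cO(CK+C|\Gamma|L)$ symbols, including the generation of the clients' keys, with a key broadcast charged once. We give a short, self-contained proof that this cost is achievable, using a simpler scheme with the same message flow. Each client masks its input with a one-time pad drawn by the database it does not report to. Two routing clients remove the pads and apply a common random affine map. One lemma, proved by a single change of variables, then handles both the union and the sum. The scheme works over every finite field. It tolerates any number of client drop-outs and late-arrivals in the upload steps, and the drop-out of one database after the keys have been sent.
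\end{abstract}

\section{Introduction}
In federated learning, clients train a common model on data that they keep to themselves, and secure aggregation lets the server see only the sum of their updates \cite{SecAgg}. Information theoretic versions of this task are studied, for example, in \cite{ZS_dropout,Yi}. In federated submodel learning (FSL), introduced by Niu et al.~\cite{FSL}, each client works on a few parts of the model, so the indices of those parts must be protected as well. Reference \cite{FSL} first finds an approximate union of the index sets and then aggregates inside it. References \cite{JJ,VU} hide the indices altogether, using noisy storage and serving one client at a time.

Wang and Ulukus \cite{WU} ask for the exact union and the exact sum, with perfect privacy, at two databases that store the model in the clear. Their main theorem \cite[Theorem~2]{WU} gives the cost $\cO(CK+C|\Gamma|L)$. Their scheme is developed from symmetric private information retrieval (SPIR). It generates masks that sum to zero over the clients, obtains a secret nonzero multiplier through random SPIR, and refers to the multi-party set intersection analysis of \cite{MPPSI} for the proof of privacy. Their sequel \cite{WU2} obtains the same order of cost with more databases and coded storage. We know of no other proof of the theorem.

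In this paper, we prove the theorem in the same model, with honest-but-curious and non-colluding parties, from one elementary lemma. We make three changes to the scheme. First, the clients' masks are independent, and each is drawn by the database that will never see the masked value. The uploads are then independent and uniform, whichever of them arrive on time. Second, the multiplier is the product of two factors, one from each database, so no retrieval protocol is needed. Third, the multiplier is applied by the routing clients, after aggregation. It can therefore lie in an extension field in which every client has its own coordinate, while each upload is still one symbol per index. This removes any condition on $\F_q$.

The ingredients are known, and our contribution is their arrangement and the resulting proof. The routing clients and the masks called $S$ and $u$ below come from \cite{WU}. A masked input and its pad form an additive sharing between two servers, as in Prio \cite{Prio}, and obtaining keys from a third party is in the spirit of Beaver \cite{Beaver}. Testing for zero with a random nonzero multiplier goes back at least to Feige, Kilian and Naor \cite{FKN}, and is used in \cite{MPPSI,WU}. Randomizing a sum by a multiplicative subgroup and an additive mask is the method of Zhao and Sun \cite{ZS_expand}, and our routing clients in effect run their code for the equality function. Viewing the OR of shared bits as an inequality test between two strings is also standard. Finally, Prism \cite{Prism} computes a union through two non-communicating servers by scaling shared counts. It uses pseudorandom multipliers and a prime larger than the number of data owners, and it reveals the result to the owners rather than to the servers.

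\section{Problem Formulation} \label{sec:model}
\subsection{Private Distributed FSL}
We follow \cite[Section~2.3]{WU} and write $[n]=\{1,\dots,n\}$. Two databases each store the submodels $M_1,\dots,M_K\in\F_q^L$. They share uniform randomness $\mathcal{R}_S$ that the clients do not know, and each also has private randomness. The $C$ clients are split into nonempty groups $\cC_1$ and $\cC_2$, where $\cC_j$ reports to database $j$. Every client has a secure channel to each database, and there are no other channels. The clients start with no common randomness. All parties follow the protocol, and no two collude.

Client $i$ has an index set $\Gamma\cl{i}\subseteq[K]$ with incidence vector $Y\cl{i}\in\{0,1\}^K$. By training on these submodels it obtains increments $\Delta\cl{i}_{k,l}\in\F_q$, which are zero for $k\notin\Gamma\cl{i}$. Let $Z$ denote the model together with all incidence vectors and increments. It has an arbitrary distribution and is independent of the databases' randomness. The two outputs are
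\begin{align}
\Gamma=\bigcup_i\Gamma\cl{i}, \qquad \Sigma=\Big(\sum_i\Delta\cl{i}_{k,l}: k\in\Gamma,\ l\in[L]\Big). \label{outputs}
\end{align}

In the common randomness generation (FSL-CRG) phase, the databases send keys to the clients. In the private set union (FSL-PSU) phase, the databases learn $\Gamma$. Each then sends $\Gamma$ and $M_\Gamma=(M_k:k\in\Gamma)$ to its group. In the FSL-write phase, they learn $\Sigma$ and add it to $M_\Gamma$. The last two phases have two steps each. In step~1, every client uploads one answer to its own database. In step~2, database $j$ sends a download to a routing client $\theta_j$, which returns one answer to both databases.

Let $V^{(j)}_U$ and $V^{(j)}_W$ consist of the randomness held and the messages received by database $j$, up to the end of the FSL-PSU and FSL-write phases respectively. Let $V\cl{i}_U$ and $V\cl{i}_W$ be the messages received by client $i$ up to the same times, apart from $\Gamma$ and $M_\Gamma$. For all $i$ and $j$, we require
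\begin{align}
\text{[reliability]}&& H(\Gamma|V^{(j)}_U)&=0, & H(\Sigma|V^{(j)}_W)&=0, \label{rel}\\
\text{[privacy]}&& I(Z;V^{(j)}_U|\Gamma)&=0, & I(Z;V^{(j)}_W|\Gamma,\Sigma)&=0, \label{priv}\\
\text{[inter-client privacy]}&& I(Z;V\cl{i}_U)&=0, & I(Z;V\cl{i}_W|\Gamma)&=0. \label{inter}
\end{align}

These correspond to the six constraints (26)--(31) of \cite{WU}, where $\Gamma$ is regarded as known during the write phase. The privacy constraints there have the form $I(P;V,O|T)=0$. Here $V$ is part of a view above, $T$ is the corresponding conditioning, and the protected data $P$ and the observer's own data $O$ are functions of $Z$. The chain rule gives
\begin{align}
I(P;O|T)\le I(P;V,O|T)\le I(P;O|T)+I(Z;V|T).
\end{align}
The term $I(P;O|T)$ does not depend on the scheme. Hence \eqref{priv} and \eqref{inter} imply the constraints of \cite{WU} for every input distribution under which those can hold.

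\subsection{Failures and Cost} \label{sec:fail}
In each phase, any set of clients may \emph{drop out} in step~1, or have their answers \emph{arrive late}. A late answer is still part of the database's view. The other clients are \emph{alive}, and they respond on time for the rest of the phase. Only clients that were alive in the FSL-PSU phase enter the FSL-write phase.

One database may also drop out, at any time after the keys have been sent, and it then sends nothing further. If it has not sent the download of a phase, no client of its group counts as alive in that phase. The union and sum in \eqref{outputs} run over the alive clients of the respective phase, and \eqref{rel} is required of working databases only. The failure pattern and the choice of routing clients are independent of $Z$, of $\mathcal{R}_S$ and of the keys, so we treat them as fixed and public.

The cost of a round is the number of $q$-ary symbols sent. Keys do not depend on the inputs, so they may be sent just before use or stocked in advance. As in \cite[Sections~5.2 and 5.3]{WU}, a round is charged for the keys that it uses, and a broadcast of keys to the clients is charged once. Every other message is charged once per receiver.

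\section{Main Result}
The following theorem is \cite[Theorem~2]{WU} in the form of an achievability statement, together with the privacy and robustness asserted there. It is proved in Section~\ref{sec:scheme}.

\begin{theorem} \label{thm}
Let $q$ be any prime power, $C\ge2$ and $K,L\ge1$. In the model of Section~\ref{sec:model}, there is a scheme that satisfies \eqref{rel}--\eqref{inter} under all the failures allowed in Section~\ref{sec:fail}. With keys included and key broadcasts charged once, its FSL-PSU phase costs $\cO(CK)$ symbols and its FSL-write phase costs $\cO(C|\Gamma|L)$ symbols. The total is $\cO(CK+C|\Gamma|L)$, and the implied constants are absolute.
\end{theorem}

\begin{remark}
The scheme in the January 2023 version of \cite{WU} reveals $(c\sum_iY\cl{i}_k:k\in[K])$ for a single secret $c\ne0$. Recovering the union from this requires the characteristic of $\F_q$ to exceed $C$. Also, the shared multiplier exposes ratios of counts. For $C=K=2$ and $q=3$, the index sets $(\{1,2\},\{1,2\})$ give $(2c,2c)$, while $(\{1,2\},\{1\})$ give $(2c,c)$. A database can tell these apart although the union is the same. A fresh multiplier for each index repairs this, and our scheme uses one.
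\end{remark}

\section{An Example of the Basic Block}
This example illustrates the construction and is not needed for the proof.

\begin{example}
\textbf{Three clients; one index; $q=2$:} Let $\cC_1=\{1,2\}$ and $\cC_2=\{3\}$, and let the bit $x_i$ say whether client $i$ wants the index. Database~$2$ supplies random bits $r_1,r_2$, and database~$1$ supplies $r_3$. Client $i$ uploads $A_i=x_i+r_i$ to its own database. Let $1,\alpha,\alpha^2$ be a basis of $\F_8$, and let $S\in\F_8$ be shared by the databases. Database~$1$ sends $A_1+\alpha A_2+S$ to client~$2$, and database~$2$ sends $\alpha^2A_3+S$ to client~$3$. These clients remove the pads and apply a random map $v\mapsto cv+u$, $c\neq0$, that neither database knows. They return
\begin{align}
B_1=c(x_1+\alpha x_2+S)+u, \qquad B_2=c(\alpha^2x_3+S)+u.
\end{align}
If $x_1=x_2=x_3=0$, then $(B_1,B_2)$ is uniform over the $8$ pairs of equal elements. For each of the other seven inputs, it is uniform over the $56$ pairs of distinct elements.
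\end{example}

\section{General FSL Achievable Scheme} \label{sec:scheme}
We first describe and analyze one block, which includes its own key generation. The FSL-PSU and FSL-write phases are parallel runs of this block. For now, assume that each group has an alive client. Section~\ref{sec:robust} treats the remaining case.

\subsection{Common Randomness Generation and the Basic Block}
The public parameters are a field $F=\F_{q^m}$, weights $e_1,\dots,e_C\in F$, and a subgroup $G$ of the multiplicative group $F^*$. Client $i$ holds $x_i\in\F_q$. Let $\cU_j\subseteq\cC_j$ be the alive clients of group $j$, and put
\begin{align}
X_j=\sum_{i\in\cU_j}e_ix_i, \qquad X=X_1+X_2.
\end{align}
The databases take a fresh uniform $S\in F$ from $\mathcal{R}_S$.

\paragraph{Keys (FSL-CRG):} Database $j$ privately draws $c_j\in G$, $u_j\in F$, and a pad $r_i\in\F_q$ for each client $i$ of the \emph{other} group, all independent and uniform. It broadcasts them to the clients, who set $c=c_1c_2$ and $u=u_1+u_2$.

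\paragraph{Step 1:} Each client $i\in\cC_j$ sends $A_i=x_i+r_i$ to database $j$.

\paragraph{Step 2:} Database $j$ picks any $\theta_j\in\cU_j$, and sends it the set $\cU_j$ and
\begin{align}
D_j=\sum_{i\in\cU_j}e_iA_i+(-1)^jS. \label{D}
\end{align}
Client $\theta_j$ sends to both databases
\begin{align}
B_j=c\Big(D_j-\sum_{i\in\cU_j}e_ir_i\Big)+(-1)^ju=cX_j+(-1)^j(cS+u). \label{B}
\end{align}

\begin{lemma} \label{lem}
Fix $x=(x_1,\dots,x_C)$, any sets $\cU_j\subseteq\cC_j$, possibly empty, and any two distinct clients $\theta_1,\theta_2$. The messages above have the following properties.
\begin{itemize}
\item[(a)] $B_1+B_2=cX$.
\item[(b)] The distribution of the view of database $j$, including $A_i$ for every $i\in\cC_j$, depends on $x$ only through the set $GX=\{gX:g\in G\}$.
\item[(c)] The distribution of the messages received by any one client does not depend on $x$.
\end{itemize}
\end{lemma}

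\begin{Proof}
(a) Add \eqref{B} for $j=1,2$.

(b) The view consists of $S$, the keys drawn by database $j$, the tuple $A=(A_i:i\in\cC_j)$, and $B_1,B_2$. Condition on $S$ and these keys, whose distribution does not involve $x$. The pads $r=(r_i:i\in\cC_j)$, one factor of $c$ and one summand of $u$ were drawn by the other database. Therefore $(r,c,u)$ is uniform on $\F_q^{|\cC_j|}\times G\times F$. The map
\begin{align}
(r,c,u)\longmapsto(A,c,B_1)
\end{align}
is a bijection of this set, with inverse given by $r_i=A_i-x_i$ and $u=c(X_1-S)-B_1$. Hence $A$, $c$ and $B_1$ are independent and uniform. It follows that $(A,B_1,cX)$ is uniform on $\F_q^{|\cC_j|}\times F\times GX$. This triple determines $B_2=cX-B_1$.

(c) Apart from a fixed set $\cU_j$, a client receives the keys and at most one of $D_1,D_2$. The keys do not depend on $x$. Given the keys, $D_j$ is a constant plus $(-1)^jS$, so it is uniform on $F$.
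\end{Proof}

\paragraph{Cost of one run:} The keys take at most $C+4m$ symbols, step~1 at most $C$, the downloads $2m$, and the routed answers $4m$. One run therefore costs at most
\begin{align}
2C+10m \quad\text{symbols}. \label{cost}
\end{align}
All runs of a phase use the same sets $\cU_j$ and the same routing clients, and their messages travel together. The sets are sent once, as indicator vectors, which adds $\cO(C)$ per phase.

\subsection{Private Set Union (FSL-PSU) Phase}
Take $m=C$, let $e_1,\dots,e_C$ be a basis of $F$ over $\F_q$, and let $G=F^*$. For each $k\in[K]$, run the block on $x_i=Y\cl{i}_k$ with fresh randomness.

\paragraph{FSL-PSU reliability:} By linear independence, $X=0$ exactly when $x_i=0$ for every alive client, that is, when $k\notin\Gamma$. Since $c\ne0$, Lemma~\ref{lem}(a) shows that $k\in\Gamma$ if and only if $B_1+B_2\neq0$.

\paragraph{FSL-PSU privacy and inter-client privacy:} Fix the value of $Z$. The runs are then independent of each other and of all unused randomness. In run $k$, the set $GX$ is $F^*$ if $k\in\Gamma$ and $\{0\}$ otherwise. By Lemma~\ref{lem}(b), the distribution of $V^{(j)}_U$ depends on $Z$ only through $\Gamma$. By Lemma~\ref{lem}(c), that of $V\cl{i}_U$ does not depend on $Z$. These are the first equalities in \eqref{priv} and \eqref{inter}.

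\paragraph{FSL-PSU communication cost:} By \eqref{cost}, the runs cost at most $12CK$ symbols. Announcing $\Gamma$ to the clients costs at most $CK$. The total is at most $13CK+\cO(C)=\cO(CK)$.

\subsection{Private Write (FSL-write) Phase}
If $\Gamma$ is empty, the round ends. Otherwise the clients download $M_\Gamma$ and compute their increments. Take $m=1$, $e_1=\dots=e_C=1$ and $G=\{1\}$. For each $k\in\Gamma$ and $l\in[L]$, run the block on $x_i=\Delta\cl{i}_{k,l}$ with fresh randomness.

\paragraph{FSL-write reliability:} Here $c=1$, so Lemma~\ref{lem}(a) gives $B_1+B_2=X=\Sigma_{k,l}$.

\paragraph{FSL-write privacy and inter-client privacy:} Fix the value of $Z$ again. This fixes $\Gamma$, and hence the list of runs in the whole round and their inputs. These runs are independent of each other and of all unused randomness. In run $(k,l)$, we have $GX=\{\Sigma_{k,l}\}$. Applying Lemma~\ref{lem}(b) to the runs of both phases, the distribution of $V^{(j)}_W$ depends on $Z$ only through $(\Gamma,\Sigma)$. By Lemma~\ref{lem}(c), that of $V\cl{i}_W$ depends on $Z$ only through the list of runs, which is determined by $\Gamma$. These are the second equalities in \eqref{priv} and \eqref{inter}.

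\paragraph{FSL-write communication cost:} Sending $M_\Gamma$ costs at most $C|\Gamma|L$ symbols. By \eqref{cost}, the total is at most $(3C+10)|\Gamma|L+\cO(C)=\cO(C|\Gamma|L)$.

\subsection{Robustness} \label{sec:robust}
\paragraph{Client drop-outs and late-arrivals:} Lemma~\ref{lem} allows arbitrary alive sets, and it includes the answers of all of $\cC_j$ in the view of database $j$. Nothing more is needed as long as each group has an alive client.

\paragraph{Database drop-out, or loss of a whole group:} A database has no task in a phase after sending its download. It remains to treat a phase in which one database, say database~$2$, sends no download, because it has dropped out or has no alive client. In both cases $\cU_2=\emptyset$, and database~$1$ notices that $B_2$ is missing.

By \eqref{D}, the missing download is $D_2=S$, which database~$1$ knows. If $|\cU_1|\ge2$, it sends this download itself to an alive client $\theta_2\ne\theta_1$, which answers by \eqref{B}. The messages are exactly those of Lemma~\ref{lem} with $\cU_2=\emptyset$, so the analysis above applies.

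If $|\cU_1|=1$, the input of the only alive client is the output of the phase, and on request that client sends it to both databases. Each database then sees the output and part of the view in Lemma~\ref{lem}(b), so the constraints still hold. If no client is alive, the union is empty or the sum is zero, and no step~2 message is sent. In every case \eqref{cost} remains valid, and the requests add $\cO(C)$ symbols per phase. This completes the proof of Theorem~\ref{thm}. \mbox{$\blacksquare$}

\section{Conclusion and Discussion}
The cost bound of Wang and Ulukus follows from one block that reveals a weighted sum up to multiplication by a group $G$. The full multiplicative group gives the union, and the trivial group gives the sum. We close with three observations.

First, a round without failures does not need the convention on broadcasts. Fix the routing clients before sending the keys. Send $r_i$ only to client $i$ and the routing client of its group, and send $(c_j,u_j)$ only to the two routing clients. The clients see less than before, and a run costs at most $3C+14m$ symbols with every receiver charged. The orders in Theorem~\ref{thm} are unchanged.

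Second, the FSL-PSU phase does not touch the model, so it can be run over $\F_2$ with binary randomness, whatever $q$ is. It then costs $\cO(CK)$ bits, compared with $(3C+6)K\log_2q$ bits, $q>C$, in \cite{WU}. The price of the extension field is that the routing clients and $\mathcal{R}_S$ handle elements of $C$ symbols each. If the characteristic exceeds $C$, this can be avoided by taking $m=1$, all $e_i=1$ and $G=\F_q^*$. Then $X$ counts the alive clients that want index $k$, so it vanishes exactly when $k\notin\Gamma$, and the same proof applies.

Third, \cite{WU} suggests parallel routing clients as a guard against failures in step~2. This works here too. Clients that receive the same $D_j$ return the same $B_j$, and Lemma~\ref{lem}(c) needs only that no client receives both downloads. For the same reason, a surviving database in our scheme uses two of its alive clients whenever it has two, where \cite{WU} uses one.

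As in \cite{WU}, we make no claim about colluding parties or parties that deviate from the protocol.

\end{document}
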